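# Tight Bounds on the Complexity of the Annealing Path in G-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** G-learning anneals an inverse temperature $\beta$, moving its target from the value of a prior policy to the optimal value. Its authors suggest tuning the annealing from a few preliminary runs or a few sample domains. We determine how far this advice can be made a guarantee for converged tables, with a uniform prior, costs in $[0,1]$, $A$ actions and horizon $H=1/(1-\gamma)\ge2$. Let the accuracy $\delta$ be below a small constant times $(H\log A)^{-3}$. In the worst case over domains of any size, $\Theta(H\log A\,\log^2(1/\delta))$ tables are necessary and sufficient for a deterministic procedure to predict the table at every temperature. The same expression gives the largest number of times that the preference between two actions can reverse with margin $\delta$. Without a margin, a two-action domain with $n$ states can have $2^{\Omega(n)}$ reversals. Consequently, choosing the single number $\beta$ to minimize the cost of $\epsilon$-greedy exploration within $\eta$ takes $\Theta(n/\eta^2)$ sample domains. This holds for fixed $\epsilon\in(0,1)$, fixed rational $\gamma$, parameters with a suitable fixed denominator, and $\eta$ small but not exponentially small in $n$.

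## 1 INTRODUCTION

Every regularizer comes with a coefficient, and a regularized method is only as practical as the search for that coefficient. For the Lasso and for support vector machines, the difficulty of this search has been studied through the complexity of the regularization path. Much less is known about the corresponding path in reinforcement learning.

G-learning, introduced by Fox, Pakman and Tishby [1], replaces the minimum in Q-learning by a soft minimum with inverse temperature $\beta$. Its fixed point $G_\beta$ evaluates the prior policy at $\beta=0$ and is optimal at $\beta=\infty$. We call the curve $\beta\mapsto G_\beta$ the *annealing path*. The algorithm travels along it with the schedule $\beta_t=kt$. The authors select $k$ from a handful of preliminary runs, five in their experiments, and propose reusing a value tuned on a few domains across a whole class. They also observe that a finite $\beta$ lowers the cost of $\epsilon$-greedy exploration near a cliff.

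This advice presumes that the path is simple. In this paper we measure how simple it is. Throughout, the prior is uniform, costs lie in $[0,1]$, and $\gamma\ge1/2$.

At finite precision, the governing quantity is $K=H\log A$, the largest information cost that a policy can incur. We show that the path extends holomorphically to a sector of angle of order $1/K$, whatever the number of states. As a result, one fixed set of $O(K\log^2(K/\delta))$ temperatures determines the whole path to within $\delta$ in every domain. For $\delta\le\delta_0K^{-3}$, with $\delta_0$ an absolute constant, we construct domains in which no deterministic procedure can use fewer tables, up to a constant factor, even if it chooses the temperatures adaptively.

At infinite precision the path is exponentially complicated. We construct domains with $7\ell+5$ states in which a greedy action reverses $2^\ell$ times as $\beta$ moves from 1 to 6. For two-action domains with parameters of a fixed denominator, the number of sample domains needed to tune $\beta$ for exploration cost is then linear in the number of states.

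Section 2 defines the path and relates it to the linear schedule. Section 3 establishes its smoothness. Section 4 states the tight bounds and proves their upper halves. Section 5 reviews earlier work, and Section 6 gives the examples that prove the lower halves.

## 2 THE ANNEALING PATH

### 2.1 NOTATION AND BACKGROUND

A *domain* is a finite Markov decision process with $n$ states, $A\ge2$ actions, transitions $p(s'|s,a)$, and costs in $[0,1]$ with means $c(s,a)$. The discount satisfies $1/2\le\gamma<1$. We write
$$H=\frac1{1-\gamma},\qquad K=H\log A,$$
so that $K\ge2\log2$. We also write $(Pw)(s,a)=\sum_{s'}p(s'|s,a)w(s')$.

With the uniform prior, the soft minimum of $x\in\mathbb R^A$ is
$$f_\beta(x)=-\tfrac1\beta\log\tfrac1A\sum_ae^{-\beta x_a}.$$
It is the mean at $\beta=0$ and the minimum at $\beta=\infty$. The table $G_\beta$ and the free energy $F_\beta$ are the unique solution of
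$$G_\beta=c+\gamma PF_\beta,\qquad F_\beta(s)=f_\beta(G_\beta(s,\cdot)).\tag{1}$$
Uniqueness follows from the contraction lemma of [1], and all entries lie in $[0,H]$.

The soft minimum equals $\min_\pi\{\sum_a\pi_ax_a+\frac1\beta D_{\rm KL}[\pi\|\text{uniform}]\}$. It is therefore non-increasing in $\beta$, and
$$|f_\beta-f_{\beta'}|\le|1/\beta-1/\beta'|\log A.\tag{2}$$
Hoeffding's lemma gives $f_0-f_\beta\le\beta H^2/8$ on $[0,H]^A$. By contraction,
$$0\le G_0-G_\beta\le\beta H^3/8,\qquad 0\le G_\beta-G_\infty\le K/\beta.\tag{3}$$

### 2.2 THE LINEAR SCHEDULE

In a long run, the coefficient $k$ selects a point on the path. We use the experimental protocol of [1]. The table starts at 0, each step samples a uniformly random pair, and the learning rate at the $i$th visit to a pair is $i^{-\omega}$.

**Proposition 1.** *Let $1/2<\omega<1$ and $0<b<\infty$. Run G-learning for $T$ steps with $\beta_t=kt$ and $k=b/T$. As $T\to\infty$, the final table tends to $G_b$ in probability.*

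*Proof.* Use the same samples in a second run with $\beta$ fixed at $b$. That run converges to $G_b$ almost surely [1]. Let $E_t\le H$ be the supremum distance between the two tables.

Fix $\eta\in(0,1/2)$ and put $e=2\eta\log A/b$. By (2), during the last $\eta T$ steps an update with rate $\alpha$ takes the difference $\Delta$ in the updated entry to a difference $\Delta'$ with
$$|\Delta'|-He\le(1-\alpha)(|\Delta|-He)+\alpha\gamma(E_t-He).$$
In particular, $(E_t-He)_+$ does not increase.

Cut these steps into $R$ equal blocks. With probability tending to 1, each pair is visited at least $\eta T/(2RnA)$ times in each block, always with $\alpha\ge T^{-\omega}$. For large $T$, each block then multiplies $(E_t-He)_+$ by at most $(1+\gamma)/2$. Taking $R$ large and $\eta$ small completes the proof. ∎

### 2.3 THREE MEASURES OF COMPLEXITY

**Reversals.** A domain has $N$ *reversals with margin* $\delta\ge0$ if there are $s,a,a'$ and $\beta_0<\dots<\beta_N$ at which $G_\beta(s,a)-G_\beta(s,a')$ is alternately greater than $\delta$ and less than $-\delta$.

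**Runs.** A *run* at $\beta$ returns the exact table $G_\beta$. A deterministic procedure makes runs at adaptively chosen temperatures and learns nothing else about the domain. It *predicts the path within* $\delta$ if it then outputs, for every $\beta\in[0,\infty]$, a table within $\delta$ of $G_\beta$ in every entry.

**Sample domains.** Let $J_{\mathcal M}(\beta)$ be the discounted cost, from the start state of a domain $\mathcal M$, of the $\epsilon$-greedy policy for $G_\beta$. Ties go to the lowest action index. This is the criterion of the cliff example in [1], under which a finite $\beta$ can beat $\beta=\infty$. A *tuner* sees complete descriptions of $m$ independent domains from an unknown distribution, and outputs $\hat\beta\in[0,\infty]$. For a fresh domain $\mathcal M$, its *excess cost* is
$$\mathrm E[J_{\mathcal M}(\hat\beta)]-\inf_\beta\mathrm E[J_{\mathcal M}(\beta)].$$

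## 3 SMOOTHNESS OF THE PATH

### 3.1 COMPLEX TEMPERATURES

A free energy becomes singular where its partition function vanishes. In (1) there is a partition function at each state, and they feed into one another through logarithms. The following lemma, proved in Appendix A, keeps all the singularities away from the real axis.

**Lemma 2.** *In every domain and for every $\beta>0$, the function $z\mapsto F_z(s)$ extends holomorphically to the disc $|z-\beta|<\beta/(20K)$. On this disc,*
$$|F_z(s)-F_\beta(s)|\le\frac1{6\beta}.$$
*The same holds for $G_z(s,a)$.*

The radius depends on neither the number of states nor the action gaps. The difficulty is that each soft backup adds an error quadratic in the perturbation. Summing these errors over the horizon would lose a power of $H$. The proof instead pays for each error with the decrease in squared magnitude caused by averaging.

### 3.2 INTERPOLATION

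**Theorem 3.** *Let $0<\delta\le1/2$ and $L=\log(K/\delta)$. There is a set of $O(KL^2)$ temperatures, depending only on $\gamma$, $A$ and $\delta$, whose tables predict the path within $\delta$ in every domain. The prediction is piecewise polynomial in $\beta$, with $O(KL)$ pieces of degree $O(L)$. Every domain has $O(KL^2)$ reversals with margin $\delta$. All the constants are absolute.*

*Proof.* Put $\beta_-=\delta/H^3$ and $\beta_+=2K/\delta$. By (3), the table at $\beta_-$ serves for all smaller $\beta$, and the table at $\beta_+$ for all larger $\beta$.

Cover $[\beta_-,\beta_+]$ by $O(KL)$ intervals $[\beta-h,\beta+h]$, with centers $\beta\ge\beta_-$ and $h=\beta/(80K)$. Each point of such an interval is at distance at least $3h$ from the boundary of the disc in Lemma 2. By Cauchy's estimate, the $j$th derivative of any entry is at most $j!/(6\beta(3h)^j)$ in magnitude there. Polynomial interpolation at $j$ distinct points of the interval thus has error at most
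$$\frac{(2h)^j}{6\beta(3h)^j}\le\frac{H^3}{\delta}\Big(\frac23\Big)^j.$$
This is at most $\delta$ for some $j=O(L)$.

For the last claim, interpolate within $\delta/3$. Each reversal with margin $\delta$ forces a sign change in the difference of two interpolants. That difference is piecewise polynomial and changes sign $O(KL^2)$ times. ∎

## 4 TUNING $\beta$

### 4.1 PRELIMINARY RUNS

Every factor in Theorem 3 is needed.

**Theorem 4.** *There is an absolute constant $\delta_0>0$ such that, whenever $\gamma\ge1/2$, $A\ge2$ and $0<\delta\le\delta_0K^{-3}$, each of the following is*
$$\Theta\big(H\log A\,\log^2(1/\delta)\big),$$
*with absolute constants:*

1. *the largest number of reversals with margin $\delta$ in any domain;*
2. *the number of runs that a deterministic procedure needs to predict the path within $\delta$ in every domain.*

The upper bounds follow from Theorem 3, since $L=O(\log(1/\delta))$ in this range. The lower bounds are proved in Section 6.1. There it is the greedy action itself that reverses. By Proposition 1, these reversals also occur as a function of $k$ in sufficiently long runs of the sampled algorithm, with probability tending to 1.

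Theorem 4 also shows that Lemma 2 is sharp. If the lemma held with radius $r\beta$ for some $r\le1/2$, the proof of Theorem 3 would use $O(L^2/r)$ runs. Hence $r=O(1/K)$.

### 4.2 SAMPLE DOMAINS

We now remove the margin. Let $\mathcal D(n,q)$ be the set of two-action domains with at most $n$ states in which every $c(s,a)$ and every $\gamma p(s'|s,a)$ is a multiple of $1/q$.

**Theorem 5.** *Fix a rational $\gamma\in[1/2,1)$ and $\epsilon\in(0,1)$. Let $q$ be eight times the denominator of $\gamma$. There is $c_0>0$ such that the following hold for $n\ge1/c_0$, with constants depending only on $\gamma$ and $\epsilon$.*

1. *The largest number of reversals with margin 0 in $\mathcal D(n,q)$ is $2^{\Theta(n)}$.*
2. *For $2^{-c_0n}\le\eta\le c_0$, excess cost at most $\eta$ under every distribution on $\mathcal D(n,q)$ requires, and is achieved with, $\Theta(n/\eta^2)$ sample domains.*

The upper bound in part 2 is attained by picking the temperature of lowest average cost on the sample. So this simple rule is optimal up to a constant, but the number of domains it needs grows with their size.

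*Proof of the upper bounds.* Put $x=e^{-\beta/q}$ and $y_s=e^{-\beta F_\beta(s)/q}$. Then $e^{-\beta G_\beta(s,a)}$ is a monomial $\mu_{sa}(x,y)$ of degree at most $2q$, and (1) reads
$$2y_s^q=\mu_{s1}+\mu_{s2}\quad\text{for all }s.$$
For each $x\in(0,1)$, this system has exactly one positive solution $y$.

Fix a state $s$ and add the tie equation $\mu_{s1}=\mu_{s2}$. Enforce the ranges of the variables by adding $xt^2=1$, $(1-x)t'^2=1$, and $y_{s'}t_{s'}^2=1$ for all $s'$. This defines a real algebraic set in at most $2n+3$ variables, whose projection on $x$ is the set of ties at $s$.

Milnor's theorem [20] states that the real zero set of polynomials of degree at most $D$ in $r$ variables has at most $D(2D-1)^{r-1}$ connected components. By Lemma 2, the ties either fill $(0,\infty)$ or are isolated. In the second case they lie in different components, so there are at most $(4q)^{2n+3}$ of them. This bounds the reversals.

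It follows that each $J_{\mathcal M}$ is piecewise constant with $2^{O(n)}$ pieces. On $m$ domains, the vector of costs takes at most $\Pi=m2^{O(n)}$ values as $\beta$ varies. By symmetrization and Massart's finite-class lemma [21, Chapter 26], minimizing the sample average has excess cost
$$O\Big(H\sqrt{(\log\Pi)/m}\Big).\tag{4}$$
Since $\log(1/\eta)=O(n)$, some $m=O(n/\eta^2)$ suffices. ∎

The lower bounds are proved in Sections 6.2 and 6.3. They depend on very small margins, and necessarily so. Suppose that the policy is computed from the interpolated tables of Theorem 3, both in tuning and in the benchmark. Then (4) holds with $\Pi=O(mnA^2KL^2)$ for arbitrary domains with $n$ states. At precision $\delta$, the linear dependence on $n$ thus becomes $\log n+\log\log(1/\delta)$.

## 5 RELATED WORK

The cold end of the path is well understood. The bound $K/\beta$ in (3) is standard [2]. Müller and Cayci [3] identify the path of regularized policies with a natural gradient flow, and obtain essentially sharp exponential rates as $\beta\to\infty$. Schedules based on visit counts or ensembles are proposed in [4, 5], and annealing is analyzed for fitted iteration in [6]. We know of no earlier bound on the number of reversals along the path, and no earlier radius of analyticity that is uniform over domains.

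The closest results concern other regularizers. The paths of support vector machines and of the Lasso can have exponentially many segments [7, 8]. They can be approximated in objective value with a number of points polynomial in the inverse accuracy [8, 9]. Theorem 5(1) is an analogue of the first fact for a path that has no kinks. Theorem 4 gives a polylogarithmic counterpart of the second, with a matching lower bound.

Polynomial representations of smooth solution paths are studied in [10], and short cooling schedules for estimating a partition function in [11]. Tuning a parameter on sample instances was formalized by Gupta and Roughgarden [12]. The passage from a count of pieces to (4) is the method of [12, 13]. Our contribution there is the count and the matching example.

Several of our tools have known sources. Deriving approximations from a zero-free region is the theme of [14]. The cancellation in Lemma 2 is a complex form of the total variance argument of [15], and is related to small-data estimates for quadratic backward equations [16]. The order $\log^2(1/\delta)$ is familiar from Newman's approximation of $|x|$ [19]. Producing exponentially many oscillations by repeated folding is classical [17, 18].

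## 6 EXAMPLES

In all the examples, $o$ is an absorbing state with zero costs, so $F_\beta(o)=0$. Costs that are not specified are zero.

### 6.1 A BANK OF PHASE TRANSITIONS

A choice between a route that costs information and a route that costs time switches sharply as $\beta$ varies. We combine many such switches into narrow bumps, whose signs can be set independently.

**Proposition 6.** *Let $\delta\le\delta_1K^{-3}$, for a small absolute constant $\delta_1>0$. There are $N=\Omega(K\log^2(1/\delta))$ temperatures $\beta_1<\dots<\beta_N$ and domains $\mathcal M_\sigma$, $\sigma\in[-1,1]^N$, on a common set of states, with the following properties. Their tables depend on $\sigma$ only at the start state $s_0$, where*
$$G_\beta(s_0,1)=g(\beta)+\tfrac12\Delta_\sigma(\beta),\qquad G_\beta(s_0,a)=g(\beta)-\tfrac12\Delta_\sigma(\beta)\quad(a\ge2).$$
*Here $g$ does not depend on $\sigma$, and $\Delta_\sigma(\beta)$ is linear in $\sigma$. Moreover, $\sigma_i\Delta_\sigma(\beta_i)\ge\delta$ whenever $|\sigma_i|=1$.*

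*Proof of the lower bounds in Theorem 4.* Apply the proposition with $3\delta$. Alternating signs in $\sigma$ give $N-1$ reversals with margin $\delta$.

Now take a procedure that makes fewer than $N$ runs, and execute it on $\mathcal M_0$. Requiring $\Delta_\sigma=0$ at the temperatures it chooses imposes fewer than $N$ homogeneous linear equations. They have a solution with $|\sigma_i|=\|\sigma\|_\infty=1$ for some $i$. The procedure sees the same tables in $\mathcal M_\sigma$ and $\mathcal M_{-\sigma}$. Their values of $G_{\beta_i}(s_0,1)$ differ by at least $3\delta$, so it fails in one of them. ∎

We need the following lemma, proved in Appendix B. Here $\|b\|$ is the sum of the absolute values of the coefficients of a polynomial $b$.

**Lemma 7.** *Let $b$ have degree at most $D$, with $b(0)=0$ and $\|b\|\le9^D$. Let $M\ge2D$, $\theta=10^{-4}$ and $\theta_j=\theta j/M$. There are real $w_0,\dots,w_M$ with $\sum_j|w_j|\le(18/\theta)^D8^M$ such that, for all $p\in[0,1]$,*
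$$\Big|b(p)+\sum_jw_j\log(1-\theta_jp)\Big|\le(18/\theta)^D(8\theta)^M.$$

*Proof of Proposition 6.*

**The bump.** Let $d\ge101$ be odd and let $T_d$ be the Chebyshev polynomial. Define
$$b(p)=(1-z^2)^2\Big(\frac{T_d(z)}{dz}\Big)^4,\qquad z=2p-1.$$
This is a polynomial of degree $D=4d$, with $b(0)=0$ and $b(1/2)=1$. The Chebyshev recurrence gives $\|T_d\|\le3^d$. As polynomials in $p$, $\|z\|=3$ and $\|1-z^2\|=8$, so $\|b\|\le64(9^d/3)^4\le9^D$.

If $p=1/(1+e^{-x})$, then $z=\tanh(x/2)$. Since $|T_d(z)|\le1$,
$$0\le b(p)\le\big(d\sinh(x/2)\big)^{-4}\le\Big(\frac2{dx}\Big)^4.\tag{5}$$
Apply Lemma 7 with $M=2D+\lceil(\log K)/7\rceil$. The approximation error is at most $8^{-D}/K$, and
$$1\le\sum_j|w_j|\le8e^{17D}K^{0.3},$$
where the lower bound follows from $b(1/2)=1$.

**The temperatures.** Put $v=\gamma K/2+\log(A-1)$, so that $1/3\le K/4\le v\le K$. Set
$$N=\lfloor d^2v/8\rfloor,\qquad W=N\sum_j|w_j|,\qquad h=\frac8{dv},\qquad\beta_i=(K+\log40W)\,e^{(i-1)h}.$$

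**The domain.** In a state $e$, every action returns to $e$. Action 1 costs 0 and the others cost 1. Thus
$$\beta F_\beta(e)=K-H\log\big(1+(A-1)e^{-\beta}\big).$$
This is within $HAe^{-\beta}\le e^{K-\beta}$ of $K$.

For $1\le i\le N$ and $0\le j\le M$, add a state $x_{ij}$. Its action 1 leads to $e$ with probability
$$\frac12-\frac{\log(1-\theta_j)}{\gamma K}\in[0,1],$$
and otherwise to $o$. Its other actions cost $v/\beta_i\le1$ and lead to $o$.

At $s_0$, action 1 draws $(i,j)$ with probability $|w_j|/W$. It moves to $x_{ij}$ with probability $(1+\sigma_i\operatorname{sgn}w_j)/2$, and otherwise to $x_{i0}$. The other actions do the same with $-\sigma$ in place of $\sigma$. The tables then have the stated form, with
$$\Delta_\sigma(\beta)=\frac{\gamma S_\sigma(\beta)}{W\beta},\qquad S_\sigma(\beta)=\sum_{i,j}\sigma_iw_j\,\beta\big(F_\beta(x_{ij})-F_\beta(x_{i0})\big).$$

**The signs.** If $\beta F_\beta(e)$ were exactly $K$, we would have
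$$\beta F_\beta(x_{ij})=-\log\frac{(1-\theta_j)e^{-\gamma K/2}+(A-1)e^{-v\beta/\beta_i}}A.$$
The term $\beta(F_\beta(x_{ij})-F_\beta(x_{i0}))$ would then equal $-\log(1-\theta_jp_i(\beta))$, where
$$p_i(\beta)=\frac1{1+e^{-v(\beta/\beta_i-1)}}.$$
For $\beta\ge\beta_1$, this substitution changes $S_\sigma$ by at most $2We^{K-\beta}\le1/20$. The errors from Lemma 7 total at most $N8^{-D}/K\le1/20$. Therefore
$$\Big|S_\sigma(\beta_l)-\sum_i\sigma_ib(p_i(\beta_l))\Big|\le\tfrac1{10}.$$

The term $i=l$ equals $\sigma_l$. For $i\ne l$ we have $|v(\beta_l/\beta_i-1)|\ge\frac v2\min\{|l-i|h,1\}$. By (5),
$$\sum_{i\ne l}b(p_i(\beta_l))\le\sum_{i\ne l}\frac1{16|l-i|^4}+N\Big(\frac4{dv}\Big)^4\le0.14+\frac{864}{d^2}\le\frac14.$$
Hence $\sigma_lS_\sigma(\beta_l)\ge1/2$ whenever $|\sigma_l|=1$.

**The margin.** We have $W\le d^2e^{68d}K^{1.3}$, $\beta_1=O(dK)$ and $\beta_N\le\beta_1e^d$. For an absolute constant $C$, and whenever $|\sigma_l|=1$,
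$$\sigma_l\Delta_\sigma(\beta_l)\ge\frac1{4W\beta_N}\ge e^{-Cd}K^{-2.3}\ge e^{-Cd}\delta^{0.8}.$$
Take the largest odd $d$ with $e^{-Cd}\ge\delta^{0.2}$. For small $\delta_1$, this gives $d\ge101$ and $d=\Theta(\log(1/\delta))$. Finally, $N=\Theta(Kd^2)$. ∎

### 6.2 FOLDING

Let $A=2$. We build levels $j=0,1,\dots$, each with three distinguished states $x_j,y_j,z_j$, and track
$$u_j=\beta\big(F_\beta(x_j)-F_\beta(z_j)\big),\qquad v_j=\beta\big(F_\beta(y_j)-F_\beta(z_j)\big),\qquad r_j=u_j/v_j.$$

At level 0 all actions lead to $o$. The two costs are $(0,1)$ at $x_0$, $(\frac38,\frac38)$ at $y_0$, and $(\frac14,\frac14)$ at $z_0$. Then $v_0=\beta/8$ and
$$r_0(\beta)=-\frac8\beta\log\frac{1+e^{-\beta}}2-2.$$
In particular, $r_0(1)>1$ and $r_0(6)<-1$.

Given level $j$, add a *choice* state $C_x$, whose two actions lead to $x_j$ and $z_j$. Add also a *lottery* state $L_x$, where either action leads to $x_j$ or $z_j$ with equal probability. Define $C_y$ and $L_y$ in the same way from $y_j$ and $z_j$. With $\psi(u)=\log\cosh(\gamma u/2)$, equation (1) gives
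$$\beta\big(F_\beta(L_x)-F_\beta(C_x)\big)=\psi(u_j),\qquad\beta\big(F_\beta(L_y)-F_\beta(C_y)\big)=\psi(v_j).$$

At the three states of the next level, both actions have the following transition probabilities.

| | $C_x$ | $L_x$ | $C_y$ | $L_y$ | $o$ |
|---|---|---|---|---|---|
| $x_{j+1}$ | 0 | 1/4 | 1/4 | 0 | 1/2 |
| $y_{j+1}$ | 1/4 | 0 | 0 | 1/4 | 1/2 |
| $z_{j+1}$ | 1/4 | 0 | 1/8 | 1/8 | 1/2 |

Subtracting rows gives
$$u_{j+1}=\tfrac\gamma8\big(2\psi(u_j)-\psi(v_j)\big),\qquad v_{j+1}=\tfrac\gamma8\psi(v_j)>0.$$
Because $\psi$ is even and $\psi(0)=0$,
$$r_j=\pm1\ \Rightarrow\ r_{j+1}=1,\qquad\quad r_j=0\ \Rightarrow\ r_{j+1}=-1.\tag{6}$$

**Lemma 8.** *For every $\sigma\in\{\pm1\}^\ell$ there is an interval $I_\sigma\subset[1,6]$ in whose interior $\operatorname{sgn}u_j=\sigma_j$ for all $0\le j<\ell$, and at whose two endpoints $r_\ell$ equals $1$ and $-1$.*

*Proof.* The case $\ell=0$ is the intermediate value theorem. Given $I_\sigma$ and a further sign $\sigma_\ell$, start at the endpoint where $r_\ell=\sigma_\ell$ and stop at the nearest zero of $r_\ell$ in $I_\sigma$. Inside this subinterval $u_\ell$ has sign $\sigma_\ell$. By (6), $r_{\ell+1}$ equals $1$ and $-1$ at its endpoints. ∎

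The $2^\ell$ intervals have disjoint interiors, and $u_\ell$ changes sign in each. Add a start state whose actions lead to $x_\ell$ and $z_\ell$. The resulting domain belongs to $\mathcal D(7\ell+5,q)$ and has $2^\ell$ reversals. This proves the lower bound in Theorem 5(1).

The levels need not share a temperature, since (6) uses only that $\psi$ is even and vanishes exactly at 0. Suppose we run $T\ge2\ell+2$ synchronous sweeps from the zero table, with expected updates, learning rate 1 and $\beta_t=kt$. The final entries at the start state use each layer at a single sweep, and use level 0 at $\beta=k(T-2\ell)$. The same argument gives $2^\ell$ reversals as a function of $k$, so the effect also occurs in short noise-free runs.

### 6.3 TWO ROUTES WITH THE SAME FREE ENERGY

To turn reversals into cost, we need two routes that no temperature can tell apart, although one is cheaper to explore.

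Let $[c_1,c_2]$ denote a state whose actions cost $c_1$ and $c_2$. Either action returns to this state with probability $(1-\gamma)/\gamma$ and otherwise leads to $o$. Then $\gamma F_\beta([c_1,c_2])=f_\beta(c_1,c_2)$.

Add two states $X_+$ and $X_-$. The actions of $X_+$ lead to $[0,\frac12]$ and $[\frac12,1]$, and those of $X_-$ lead to $[0,1]$ and $[\frac12,\frac12]$. For every $\beta$,
$$F_\beta(X_+)=F_\beta(X_-)=f_\beta(0,\tfrac12,\tfrac12,1),$$
where the last soft minimum has four equally weighted arguments.

In all these states, action 1 is greedy at every temperature. At $X_-$ this follows from convexity of the exponential, and from the tie rule at $\beta=0$. With $\xi=\epsilon/2$, the $\epsilon$-greedy costs from $X_+$ and $X_-$ are $\xi$ and $\xi(\frac32-\xi)$. They differ by $\epsilon(1-\epsilon)/4$.

*Proof of the lower bound in Theorem 5(2).* Let $d=\lfloor(n-11)/14\rfloor$, and build the levels of Section 6.2 up to $2d$. For $d<j\le2d$ and $\tau=\pm1$, define $\mathcal M_{j,\tau}\in\mathcal D(n,q)$ by its start state. Action 1 leads to $x_j$ or $X_\tau$ with equal probability, and action 2 leads to $z_j$ or $X_{-\tau}$ with equal probability.

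Let $a_j(\beta)=1$ if action 1 is greedy at the start, and $a_j(\beta)=-1$ otherwise. This does not depend on $\tau$, and it equals $-\operatorname{sgn}u_j$ when $u_j\ne0$. Every policy costs at most $2^{-j}$ from level $j$, because each level exits to $o$ with probability $1/2$. Therefore, for a constant $J_0$,
$$0\le J_{\mathcal M_{j,\tau}}(\beta)-\big(J_0-g\tau a_j(\beta)\big)\le2^{-d},\qquad g=\frac{\gamma\epsilon(1-\epsilon)^2}{16}.$$

Suppose $2^{-d}<\eta\le g/8$, which holds for small $c_0$, and put $\kappa=4\eta/g\le1/2$. For $\sigma\in\{\pm1\}^d$, draw a domain by choosing $j$ uniformly and setting $\tau=\sigma_j$ with probability $(1+\kappa)/2$. By Lemma 8, some $\beta$ has $a_j(\beta)=\sigma_j$ for every $j$. The excess cost of any tuner is thus at least
$$\frac{2g\kappa}d\sum_j\Pr[a_j(\hat\beta)\ne\sigma_j]-2^{-d}.$$

We finish with Assouad's argument. Flipping one $\sigma_j$ changes the law of $m$ samples by a Kullback–Leibler divergence of
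$$\frac md\,\kappa\log\frac{1+\kappa}{1-\kappa}\le\frac{3m\kappa^2}d.$$
If $m\le d/(6\kappa^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. Averaged over uniform $\sigma$, each error probability is then at least $1/4$. For some $\sigma$, the excess cost is at least $g\kappa/2-2^{-d}>\eta$. Hence $m>dg^2/(96\eta^2)$ is necessary. ∎

## 7 CONCLUSIONS

At fine accuracy $\delta$, the annealing path of G-learning takes $\Theta(H\log A\,\log^2(1/\delta))$ tables to describe in the worst case, however large the domain. The exact greedy policy can change exponentially often, and tuning it can take a number of sample domains linear in the number of states. No fixed number of runs or domains gives a general guarantee, but at finite precision the number of states matters little.

Our upper bounds concern converged tables and a uniform prior. They do not cover the transient of a short noisy run, where much of the practical benefit of G-learning lies. The constant $\delta_0$ produced by our proof is extremely small, and we have not determined the complexity for coarser accuracies. It also remains open whether arbitrary real parameters allow more than $2^{O(n)}$ reversals with two actions.

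## A THE PATH AT COMPLEX TEMPERATURES

*Proof of Lemma 2.* Fix $\beta>0$, and let
$$\pi(a|s)=\tfrac1Ae^{\beta(F_\beta(s)-G_\beta(s,a))}$$
be the soft-greedy policy. Write $P^\pi w(s)=\sum_a\pi(a|s)Pw(s,a)$. Let $z=\beta(1+\zeta)$, with $|\zeta|<1/(20K)$.

**Change of variables.** For real $\zeta$, define $w$ by
$$zF_z=zF_\beta-\zeta K+w.\tag{7}$$
Substitute this into (1), using $\beta G_\beta=\beta F_\beta-\log(A\pi)$ and $\log A+\gamma K=K$. The costs cancel, leaving
$$w(s)=-\log\sum_a\pi(a|s)^{1+\zeta}e^{-\gamma Pw(s,a)}.\tag{8}$$
For real $\zeta$, the right side is a $\gamma$-contraction in the supremum norm. Its iterates from $w=0$ therefore converge to the solution. We show that, for complex $\zeta$, the iterates are holomorphic and satisfy
$$|w(s)|+|w(s)|^2\le\tfrac1{10}\quad\text{for all }s.\tag{9}$$

**One step.** Assume (9), fix $s$, and write $\pi_a=\pi(a|s)$. Put
$$\mu=\gamma P^\pi w(s),\qquad v_a=\gamma Pw(s,a)-\mu,\qquad\nu=\sum_a\pi_a|v_a|^2.$$
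Then $|\mu|\le\frac1{10}$, $|v_a|\le\frac15$ and $\sum_a\pi_av_a=0$. Jensen's inequality gives
$$|\mu|^2+\nu\le\gamma^2P^\pi|w|^2(s)\le\tfrac1{100}.\tag{10}$$

The next iterate is $w'=\mu+r$, where
$$r=-\log Z,\qquad Z=\sum_a\pi_a^{1+\zeta}e^{-v_a}.$$
We have $|e^{-v}-1+v|\le\frac12|v|^2e^{|v|}$ and $|\pi_a^\zeta-1|\le\pi_a^{-|\zeta|}-1$. Concavity gives $\sum_a\pi_a^{1-|\zeta|}\le A^{|\zeta|}$. Since $|\zeta|\log A\le1/(20H)$,
$$|Z-1|\le e^{1/5}\Big(\frac\nu2+A^{|\zeta|}-1\Big)\le e^{1/5}\Big(\frac\nu2+\frac{0.0513}H\Big)<0.07.$$
The principal logarithm is thus defined, and $w'$ is holomorphic in $\zeta$. Moreover,
$$|r|\le\frac{|Z-1|}{1-|Z-1|}\le\frac23\nu+\frac{0.07}H<0.1.$$

Now use (10) and $|\mu|\le\gamma P^\pi|w|(s)$:
$$
\begin{aligned}
|w'|+|w'|^2&\le|\mu|+|\mu|^2+(1+2|\mu|+|r|)\,|r|\\
&\le\gamma P^\pi\big(|w|+|w|^2\big)(s)-\nu+1.3\Big(\frac23\nu+\frac{0.07}H\Big)\\
&\le\frac\gamma{10}+\frac{1-\gamma}{10}.
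\end{aligned}
$$
This proves (9) for the next iterate.

**The limit.** The iterates are holomorphic and uniformly bounded on the disc, and they converge on its real diameter. By Vitali's theorem they converge on the whole disc to a holomorphic $w$ with $|w|\le1/10$. Equation (7) then extends $F_z$. Since $|z|\ge0.9\beta$,
$$|F_z-F_\beta|=\frac{|w-\zeta K|}{|z|}\le\frac{0.15}{0.9\beta}=\frac1{6\beta}.$$
The claim for $G_z=c+\gamma PF_z$ follows. ∎

## B POLYNOMIALS FROM SOFT MINIMA

*Proof of Lemma 7.* Let
$$\Lambda_j(x)=\prod_{i\ne j}\frac{Mx-i}{j-i}=\sum_k\Lambda_{jk}x^k$$
be the Lagrange basis for the nodes $j/M$, $0\le j\le M$. Interpolating the monomials shows that $\sum_j(j/M)^l\Lambda_{jk}$ equals 1 if $l=k$ and 0 otherwise, for $0\le k,l\le M$. Also,
$$\sum_j\|\Lambda_j\|\le\sum_j\frac{(2M)!}{M!\,j!\,(M-j)!}=\binom{2M}M2^M\le8^M.$$

Write $b(p)=\sum_kb_kp^k$, and set
$$w_j=\sum_{k=1}^Dk\,b_k\,\theta^{-k}\Lambda_{jk}.$$
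Then $\sum_j|w_j|\le D9^D\theta^{-D}8^M\le(18/\theta)^D8^M$, and $\sum_jw_j\theta_j^l=l\,b_l$ for $1\le l\le M$. Expanding the logarithms,
$$-\sum_jw_j\log(1-\theta_jp)=b(p)+\sum_{l>M}\frac{p^l}l\sum_jw_j\theta_j^l.$$
The last term is at most $\theta^M\sum_j|w_j|$ in magnitude, as required. ∎
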